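# Metarounding from Unit Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P=\{x\ge 0: Ax\ge 1\}$ be the relaxation of a 0-1 covering problem in $n$ variables, with the entries of $A$ in $[0,1]$. Suppose a heuristic comes within a factor $r$ of the optimum over $P$, but only for costs in $\{0,1,\infty\}$. We show that for any $x^*\in P$, a convex combination of solutions dominated by $4\sqrt{rn}\,x^*$ can be found in polynomial time. This factor is optimal up to a constant, even for $r=1$. When $A$ is a 0-1 matrix, a theorem of Lehman says that nothing is lost at $r=1$. We show that at $r=O(\log n)$ the integrality gap of such a matrix can already be $\Omega(n^{1/4})$, and the weighted problem can be as hard to approximate as Min-Rep, up to a logarithmic factor and a polynomial change of size.

## 1 Introduction

Metarounding turns an approximation algorithm into a rounding scheme. Consider a problem whose *solutions* are the 0-1 points of

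$$P=\{x\in \mathbf R^E:\ Ax\ge 1,\ x\ge 0\},$$

where $|E|=n$ and the entries of $A$ lie in $[0,1]$. We call this a *covering program*. The matrix may be implicit and have exponentially many rows, as it does for Steiner trees. We identify solutions with subsets of $E$, assume that $E$ is a solution, and write $x(S)=\sum_{e\in S}x_e$.

Carr and Vempala [2] proved the following. Suppose that a polynomial-time heuristic finds, for every cost vector $c\ge0$, a solution of cost at most $r\cdot\min_{x\in P}c\cdot x$. Then for any $x^*\in P$ one can find in polynomial time a convex combination of solutions that is dominated by $rx^*$. They applied this to *generalized congestion*, where one picks a solution for each of several requests so that no element is used too often.

The congestion problem has no costs, yet the method needs a heuristic for all costs. Many heuristics only minimize cardinality. In fact the bound quoted in [2] for 2-edge-connected subgraphs, from [4], is of this kind. This raises a general question: *what can metarounding do with a heuristic for unit costs?*

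We allow the heuristic to be run after some elements have been made free and others forbidden, which in a graph amounts to contracting and deleting edges. Throughout, $\infty\cdot0=0$.

**Definition 1** *An* $r$-unit heuristic *is a polynomial-time algorithm that takes $c\in\{0,1,\infty\}^E$ and returns a solution of cost at most $r\cdot\min_{x\in P}c\cdot x$, or reports that this minimum is infinite.*

### 1.1 Exact heuristics.

In one case the answer is known. By a theorem of Lehman [11] (see [6, Chapter 4]), if $A$ is a 0-1 matrix and the relaxation has an integral optimum for every $c\in\{0,1,\infty\}^E$ of finite value, then $P$ is integral. So for 0-1 matrices and $r=1$, every $x^*\in P$ itself dominates a convex combination of solutions.

### 1.2 Approximate heuristics.

For $r>1$, related results suggest that weights should cost at most a logarithmic factor. Several classical problems have the same approximation threshold with and without weights [7]. In packing problems one can group the weights by powers of two and keep the best group, losing $O(\log n)$. That loss is nearly necessary: Dvořák, Ossona de Mendez and Wu [8] showed that the fractional chromatic number is not bounded by any function of its unweighted analogue, the Hall ratio, and Steiner [15] showed that their largest quotient is $(\log n)^{1-o(1)}$.

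On the covering side, a 0-1 matrix with polynomially many rows has integrality gap $O(\log n)$ for all costs [5]. For families of hypergraphs closed under deleting edges and vertices, Pálvölgyi [12] bounds the weighted gap by an unweighted colouring parameter. If our heuristic could be run on any subset of the rows of a 0-1 matrix, then grouping the costs and assigning each row to a group would give $O(r\log n)$. But it is given all the rows at once, and we will see that this makes a polynomial difference.

### 1.3 Unit-cost metarounding.

Our first theorem answers the question for general covering programs.

**Theorem 1** *(a) Given a covering program, an $r$-unit heuristic with $1\le r\le n$, and a point $x^*\in P$, one can find in polynomial time a convex combination of solutions dominated by $4\sqrt{rn}\,x^*$.*

*(b) For all integers $r,W\ge1$ there is a covering program with $n=rW(W+2)$ variables that has an $r$-unit heuristic and integrality gap at least $\sqrt{rn}/11$.*

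Part (b) includes $r=1$, because its matrices have fractional entries. Our main result is that the loss remains polynomial in the setting of Lehman's theorem.

**Theorem 2** *There is a class $\mathcal C$ of covering programs with 0-1 matrices, whose relaxations can be solved in polynomial time, that has an $O(\log n)$-unit heuristic and the following properties.*

*(a) For infinitely many $n$, some member of $\mathcal C$ with $n$ variables has integrality gap at least $n^{1/4}/4$.*

*(b) For any fixed $\varepsilon>0$, no polynomial-time algorithm approximates the minimum cost of a solution on $\mathcal C$ within $2^{\log^{1-\varepsilon}n}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$.*

By (a), the weighted gap of a 0-1 matrix can be exponential in the largest unit-cost gap of its minors. By (b), changing the relaxation will not restore a polylogarithmic guarantee. We know of no earlier separation of this kind by more than a logarithmic factor.

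All of these lower bounds use only two positive cost values. With such costs, 0-1 matrices do behave better than general ones.

**Theorem 3** *Suppose a covering program with a 0-1 matrix has an $r$-unit heuristic. Then its integrality gap on cost vectors that take two positive values is $O\big(r(n\log n)^{1/3}+r^2\log n\big)$.*

We do not determine the exact exponent for 0-1 matrices. For $r=\Theta(\log n)$ it lies between $1/4$ and $1/2$, and between $1/4$ and $1/3$ for two cost values. We also do not know whether Theorem 2(a) can hold with constant $r$.

The programs of Theorem 2 are modelled on Kortsarz's Min-Rep problem [10], whose relaxations are known to have polynomial gaps at unit costs [3]. The work lies in hiding this gap from every cost vector in $\{0,1,\infty\}^E$. For this we borrow from [13, 8] the idea of a random structure whose parts have very different sizes and whose small pieces are sparse.

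## 2 The main tool: sparse demands

Let $E=L\cup R$, where $L$ and $R$ are disjoint and nonempty. A *demand* is a bipartite graph $M$ between $L$ and $R$ with at least one edge. A set $z\subseteq E$ *satisfies* $M$ if it contains both ends of some edge of $M$. Let $R(M)$ be the set of elements of $R$ that lie on an edge of $M$.

**Definition 2** *The* pair program *of demands $M_1,\dots,M_N$ has the constraint $x(C)\ge1$ for every set $C$ that is a vertex cover of some $M_k$.*

A set $z$ meets every vertex cover of $M$ exactly when $E\setminus z$ is not a vertex cover, that is, when $z$ satisfies $M$. So the solutions are the sets that satisfy all the demands. The matrix is 0-1. Separation is a minimum weight vertex cover problem in each of $N$ bipartite graphs, so the relaxation can be solved in polynomial time [9].

Once the choices on one side are fixed, what remains is a set cover problem with at most $N$ constraints. A large gap therefore needs many demands that are undecided on both sides. The next condition ensures that this happens only when the fractional optimum is large enough to pay for all of $L$ at unit cost.

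**Definition 3** *For a positive integer $\kappa$, a pair program is* $\kappa$-sparse *if for every set $K$ of at most $4\kappa|L|$ demands and every $T\subseteq R$,*

$$\sum_{M\in K}|R(M)\cap T|\ \le\ \kappa\,(|K|+|T|). \tag{1}$$

Repeated demands are counted separately. The class $\mathcal C$ consists of the pair programs with $N\le 2n^3$ demands that are $\lceil\log_2 4N\rceil$-sparse. We will not need to test membership in $\mathcal C$.

### 2.1 Constructing a Unit Heuristic

**Lemma 1** *In a $\kappa$-sparse pair program, let $y:R\to[0,\frac1{4\kappa}]$ satisfy $y(R)<|L|$. Then at most $4\kappa\,y(R)$ demands have $y(R(M))\ge\frac12$.*

**Proof.** Let $K$ be any set of at most $4\kappa|L|$ such demands, and put $T_s=\{j\in R:y_j>s\}$. By (1),

$$\frac{|K|}2\ \le\ \sum_{M\in K}y(R(M))\ =\ \int_0^{1/(4\kappa)}\sum_{M\in K}|R(M)\cap T_s|\,ds\ \le\ \frac{|K|}4+\kappa\,y(R).$$

Hence $|K|\le4\kappa\,y(R)<4\kappa|L|$. In particular there cannot be $4\kappa|L|$ such demands, so we may take $K$ to be all of them. □

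Now let $c\in\{0,1,\infty\}^E$, and let $D$ be the set of elements of infinite cost. The heuristic is as follows.

1. Solve the relaxation, and stop if its value is infinite. Let $x$ be optimal and $\ell=c\cdot x$.
2. Let $F$ consist of the elements of cost zero and all $j\in R$ with $x_j>\frac1{4\kappa}$. If $\ell\ge|L|$, add $L\setminus D$ to $F$. Buy $F$.
3. For each demand $M$ that $F$ does not satisfy, let $H(M)$ be the set of elements outside $D$ that are joined in $M$ to an element of $F$. Call $M$ *near* if $x(H(M))\ge\frac12$, and *far* otherwise.
4. Use the greedy algorithm to buy a set that meets $H(M)$ for every near demand.
5. For each far demand, buy both ends of one of its edges that avoids $D$.

**Lemma 2** *On $\kappa$-sparse pair programs with $N$ demands, this is a $(12\kappa+3+2\ln N)$-unit heuristic.*

**Proof.** Since $x(D)=0$, the set $D$ is not a vertex cover of any demand, so step 5 can be carried out. The output avoids $D$ and satisfies every demand.

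Step 2 costs at most $4\kappa\ell+\ell$. Every element outside $F$ has cost at least 1, so $x(E\setminus F)\le\ell$. If $F$ does not satisfy $M$, then $H(M)$ is disjoint from $F$. Hence $2x$, restricted to $E\setminus F$, is a fractional solution of value at most $2\ell$ to the problem in step 4. By the analysis of the greedy algorithm [5], that step costs at most $2(1+\ln N)\ell$.

Suppose that $M$ is a far demand. If an edge of $M$ has one end in $F$, its other end is in $D\cup H(M)$. Therefore both

$$D\cup H(M)\cup(L\setminus F)\qquad\text{and}\qquad D\cup H(M)\cup(R(M)\setminus F)$$

are vertex covers of $M$. The first gives $x(L\setminus F)>\frac12$. So $L\setminus F\not\subseteq D$, and by step 2 we must have $\ell<|L|$. The second gives $x(R(M)\setminus F)>\frac12$.

Thus, if any demand is far, Lemma 1 applies to the vector $y$ that equals $x$ on $R\setminus F$ and is zero on $R\cap F$. It shows that there are at most $4\kappa\ell$ far demands, so step 5 costs at most $8\kappa\ell$. Adding the three costs proves the lemma. □

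### 2.2 Constructing Hard Costs

**Lemma 3** *Let $p=1/(22|L|)$ and $N\ge|R|$. Draw $N$ demands independently, each from a distribution with $\Pr[T\subseteq R(M)]\le p^{|T|}$ for all $T\subseteq R$. Then with probability at least $\frac89$ the program is $\kappa$-sparse for $\kappa=\lceil\log_24N\rceil$.*

**Proof.** Inequality (1) is trivial if $K$ or $T$ is empty. Fix the indices of $q$ demands, where $1\le q\le4\kappa|L|$, and fix a set $T$ of size $u\ge1$. Put $h=\kappa(q+u)$. Any $h$ given incidences between these demands and $T$ are all present with probability at most $p^h$. So (1) fails with probability at most

$$\binom{qu}{h}p^h\ \le\ \Big(\frac{equp}{h}\Big)^h\ \le\ \Big(\frac{eqp}{\kappa}\Big)^h\ \le\ \Big(\frac{4e}{22}\Big)^h\ \le\ 2^{-h}\ \le\ (4N)^{-(q+u)}.$$

There are at most $N^{q+u}$ choices of these sizes, and $\sum_{q,u\ge1}4^{-(q+u)}=\frac19$. □

**Proof of Theorem 2.** Lemma 2 gives an $O(\log n)$-unit heuristic for $\mathcal C$.

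(a) Let $|L|=t$ and $|R|=22t^2$, so that $n=t+22t^2$. Draw $N=2n$ demands independently, each a uniformly random matching that covers $L$. Then $R(M)$ is a uniform $t$-subset of $R$, and it contains a given $T$ with probability at most $(t/|R|)^{|T|}=p^{|T|}$. By Lemma 3 the program is in $\mathcal C$ with probability at least $\frac89$.

A fixed set $z$ satisfies a random demand with probability at most $|z\cap L|\,|z\cap R|/|R|$. If this is at most $\frac12$, then $z$ is a solution with probability at most $2^{-2n}$. There are $2^n$ sets $z$, and $\frac19+2^{-n}<1$. So there is an outcome in $\mathcal C$ for which every solution has

$$|z\cap L|\cdot|z\cap R|>11t^2. \tag{2}$$

Every vertex cover of a demand has at least $t$ elements, so the constant vector $x^*=1/t$ lies in $P$. Give cost $22t$ to the elements of $L$ and cost 1 to those of $R$. Then $c\cdot x^*=44t$, while by (2) every solution costs

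$$22t\,|z\cap L|+|z\cap R|\ \ge\ 2\sqrt{22t\cdot11t^2}\ =\ 44t\sqrt{t/2}.$$

Since $n\le23t^2$, the gap is at least $\sqrt{t/2}\ge(n/92)^{1/4}\ge n^{1/4}/4$.

(b) An instance of Min-Rep asks for a smallest set satisfying certain edge-disjoint demands $M_1,\dots,M_{N_0}$ between sets $L$ and $R_0$. Put $n_0=|L|+|R_0|$, so that $N_0\le n_0^2$. For every fixed $\varepsilon>0$ there is a quasi-polynomial-time reduction from SAT to Min-Rep with gap $2^{\log^{1-\varepsilon}n_0}$ [10].

Given an instance with optimum $\mathrm{OPT}$, put $Q=22|L|$ and $R=R_0\times\{1,\dots,Q\}$. Then $n=|L|+|R|$ satisfies $n_0\le n\le23n_0^2$ and $n\ge 23$. A *random copy* of $M_k$ is made by choosing a uniform function $\varphi:R_0\to\{1,\dots,Q\}$ and replacing each edge $(i,j)$ by $(i,(j,\varphi(j)))$. Take $2n$ random copies of each demand, all independent. There are $N=2nN_0\le2n^3$ copies, and Lemma 3 applies with $p=1/Q$. So the new program is in $\mathcal C$ with probability at least $\frac89$.

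Give cost $Q$ to the elements of $L$ and cost 1 to those of $R$. Replacing each $j\in R_0$ in an optimal Min-Rep solution by its $Q$ copies gives a solution of cost $Q\cdot\mathrm{OPT}$.

Conversely, for $z\subseteq L\cup R$ let $y_j$ be the fraction of the copies of $j$ that lie in $z$. Let $\Gamma_k\subseteq R_0$ be the set of neighbours of $z\cap L$ in $M_k$. A fixed $z$ satisfies a random copy of $M_k$ with probability at most $y(\Gamma_k)$. By a union bound over $z$ and $k$, except with probability $2^nN_02^{-2n}\le n^22^{-n}<\frac19$, every solution $z$ has $y(\Gamma_k)\ge\frac12$ for all $k$.

In that case, given a solution $z$, the greedy algorithm finds at most $2(1+\ln N_0)\,y(R_0)$ elements of $R_0$ that meet every $\Gamma_k$. Together with $z\cap L$ they form a Min-Rep solution of size at most $2(1+\ln N_0)\,c(z)/Q$.

So an $\alpha$-approximation on $\mathcal C$ gives, with probability at least $\frac79$, a $2(1+\ln N_0)\alpha$-approximation for Min-Rep. If $\alpha=2^{\log^{1-\varepsilon}n}$, where we may assume $\varepsilon<1$, this factor is below $2^{\log^{1-\varepsilon/2}n_0}$ for large $n_0$. SAT can then be decided in randomized quasi-polynomial time. □

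The gap in part (a) also appears in the congestion problem, where no costs are given. For any positive integer $B$, take $Bt$ requests, each for a solution of that program. Using $x^*$ for all of them gives fractional congestion $B$. Any $Bt$ integral solutions have total cost at least $Bt\cdot44t\sqrt{t/2}=B\sqrt{t/2}\cdot c(E)$. So some element is used at least $Bn^{1/4}/4$ times.

## 3 The generic algorithm

We return to arbitrary covering programs. The following algorithm uses a unit heuristic to handle any cost vector $c\ge0$.

1. For each pair $\alpha\le\beta$ in $\{0\}\cup\{c_e:e\in E\}$, run the heuristic on the costs
$$c'_e=\begin{cases}0&\text{if } c_e\le\alpha,\\ 1&\text{if }\alpha<c_e\le\beta,\\ \infty&\text{if } c_e>\beta.\end{cases}$$
2. Among the solutions returned, output one that is cheapest under $c$.

To decompose a point $x^*$, we pass this algorithm to the procedure of [2]. Before analysing it, we give the examples that limit every method.

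### 3.1 Examples

Fix integers $r,W\ge1$ and put $q=rW$. Let $E=L\cup R$ with $|L|=2q$ and $|R|=qW$, so that $n=rW(W+2)$. Let $Z$ be the family of sets $z$ with

$$W|z\cap L|+|z\cap R|\ge qW. \tag{3}$$

For disjoint $S,D\subseteq E$, let $\tau(S,D)$ be the least value of $|z\cap S|$ over those $z\in Z$ that avoid $D$, or $\infty$ if there are none. Whenever $\tau(S,D)>0$, include the constraint

$$x(D)+\min\Big\{1,\frac r{\tau(S,D)}\Big\}\,x(S)\ \ge\ 1. \tag{4}$$

For $r=1$ these are lifted versions of the rank inequalities of set covering [14].

**Lemma 4** *The solutions of (4) are the members of $Z$. The program has an $r$-unit heuristic, and the constant vector $x^*=2/q$ is feasible.*

**Proof.** A member of $Z$ either meets $D$ or has at least $\tau(S,D)\ge1$ elements in $S$, so it satisfies (4). If $z\notin Z$, then $\tau(\emptyset,E\setminus z)=\infty$, and $z$ violates the corresponding constraint.

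Given costs in $\{0,1,\infty\}$, let $S$ and $D$ be the elements of cost 1 and $\infty$, and write $\tau=\tau(S,D)$. If $\tau=\infty$, then (4) makes the fractional optimum infinite. Otherwise we find a solution of cost $\tau$ by taking the free elements, then elements of $S\cap L$, then elements of $S\cap R$, until (3) holds. By (4), the fractional optimum is at least $\tau/r$.

It remains to check (4) at $x^*$. This is clear if $|D|\ge q/2$, so assume $|D|<q/2$, and put $u=|S\cup D|$. If $u\le q$, then $L\setminus(S\cup D)\in Z$, so $\tau=0$ and there is no constraint. Hence $u>q\ge W$.

The set $R\setminus(S\cup D)$, together with $\min\{q,\lceil u/W\rceil\}$ elements of $L\setminus D$, satisfies (3). So $\tau\le\lceil u/W\rceil\le2u/W$. Every element of $S\cup D$ therefore has coefficient at least $q/(2u)$ in (4), and the left side is at least $u\cdot\frac q{2u}\cdot\frac2q=1$. □

**Proof of Theorem 1(b).** Give cost $W$ to the elements of $L$ and cost 1 to those of $R$. By (3) every solution costs at least $qW$, while $c\cdot x^*=6W$. Since $n\le3rW^2$, the gap is at least $rW/6\ge\sqrt{rn}/11$. □

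## 4 The performance guarantee

**Lemma 5** *Given an $r$-unit heuristic with $r\le n$, the generic algorithm returns a solution of cost at most $4\sqrt{rn}\cdot\min_{x\in P}c\cdot x$.*

**Proof.** Let $x$ be optimal. If $c\cdot x=0$, the pair $\alpha=\beta=0$ gives a solution of cost zero. Otherwise scale $c$ so that $c\cdot x=1$, and consider $\alpha=2\sqrt{r/n}$ and $\beta=2$. These thresholds define the same vector $c'$ as one of the pairs tried.

The set $D=\{e:c_e>2\}$ has $x(D)\le\frac12$. Let $x'$ equal $2x$ outside $D$ and zero on $D$. The entries of $A$ are at most 1, so $x'\in P$. Also $c'\cdot x'\le2/\alpha$.

The heuristic therefore returns at most $2r/\alpha$ elements with $\alpha<c_e\le2$, at most $n$ elements with $c_e\le\alpha$, and none from $D$. Their total cost is at most $4r/\alpha+\alpha n=4\sqrt{rn}$. □

Lemma 5 and the theorem of Carr and Vempala give Theorem 1(a).

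For Theorem 3, let $A$ be a 0-1 matrix, and identify its rows with subsets of $E$. Fix a partition $E=L\cup R$ and a point $x\in P$. Put $\lambda=\log_2(n+1)$ and $\mu=1/(2r\lambda)$. For any $h\geq 0$, at most $2^{\lambda h}$ subsets of $E$ have size at most $h$.

Say that a set $z$ *settles* $T\subseteq R$ if $z$ meets every row $C$ with $C\cap R=T$. The next lemma uses the sampling argument known as Occam's razor [1].

**Lemma 6** *Suppose there is an $r$-unit heuristic and $x(L)\ge\frac12$. Let $\mathcal T$ be a nonempty family of sets $T\subseteq R$, each with $x(T)\le\mu$. Then some set of at most $3r\,x(L)$ elements settles at least half of $\mathcal T$.*

**Proof.** Put $s=\lceil2\lambda r\,x(L)\rceil$ and $h=r(x(L)+s\mu)$. Then $\lambda h=\lambda r\,x(L)+s/2\le s$, and $h\le2r\,x(L)+\frac1{2\lambda}\le3r\,x(L)$.

Draw $T_1,\dots,T_s$ uniformly and independently from $\mathcal T$. A fixed set that settles less than half of $\mathcal T$ settles the whole sample with probability less than $2^{-s}$. There are at most $2^{\lambda h}\le2^s$ sets of size at most $h$. So we can fix a sample such that any set of size at most $h$ that settles the sample also settles at least half of $\mathcal T$.

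Give cost 1 to $L\cup T_1\cup\dots\cup T_s$ and cost 0 to all other elements. The point $x$ costs at most $x(L)+s\mu$, so the heuristic finds a solution with at most $h$ elements of cost 1. A row $C$ with $C\cap R=T_i$ contains only elements of cost 1. Hence these elements of the solution settle the sample, and with it at least half of $\mathcal T$. □

**Proof of Theorem 3.** Scale the costs to be $W\ge1$ on $L$ and 1 on $R$. Let $x$ be optimal and $V=c\cdot x$. Running the heuristic with all costs equal to 1 gives a solution of cost at most $rWV$. If $x(L)<\frac12$, then $2x$ restricted to $R$ is feasible, and forbidding $L$ gives a solution of cost at most $2rV$. So we may assume that $W\ge(n\lambda)^{1/3}$ and $x(L)\ge\frac12$. In particular $V\ge W/2$.

Let $d=\lceil n^{1/3}\lambda^{-2/3}\rceil$. Call $T\subseteq R$ *small* if $|T|\le d$ and $x(T)\le\mu$. There are at most $2^{\lambda d}$ small sets. Apply Lemma 6 repeatedly to those not yet settled. After at most $\lfloor\lambda d\rfloor+1\le2\lambda d$ rounds, the union $F$ of the sets obtained settles every small set, and

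$$c(F)\ \le\ W\cdot2\lambda d\cdot3r\,x(L)\ \le\ 6r\lambda d\,V.$$

Every row $C$ that misses $F$ now has $|C\cap R|>d$ or $x(C\cap R)>\mu$. So the vector that equals 1 on $F$, equals $1/d+x_j/\mu$ at each $j\in R\setminus F$, and is zero on $L\setminus F$ lies in $P$.

Run the heuristic with cost 0 on $F$, cost 1 on $R\setminus F$ and cost $\infty$ on $L\setminus F$. It completes $F$ to a solution at an additional cost of at most $r(n/d+V/\mu)$. Using $V\ge W/2$, the total is at most

$$rV\Big(6\lambda d+\frac{2n}{Wd}+2r\lambda\Big)\ \le\ rV\big(8(n\lambda)^{1/3}+6\lambda+2r\lambda\big).\qquad\square$$
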